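\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\mathbf{X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\title{Asymptotic normality for censored additive regression\\ on parallel segments: a threshold at five segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limit law of Debbarh and Viallon for additive regression components under independent censoring requires a smooth positive joint density of the covariates. We determine how far this can be relaxed when two covariates lie on $N$ overlapping parallel segments. There is then no joint density, and the maximal correlation equals one. If $N\le4$, no estimator attains the univariate rate, wherever the segments lie. If $N\ge5$, then for almost every position of the segments, and under continuity and follow-up conditions, asymptotic normality holds at the univariate rate. For a given kernel and bandwidth, the least variance of a regular estimator is proportional to the effective resistance of an infinite network. For $N=4$ and badly approximable positions, the loss is logarithmic, and we again find the least variance.
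\end{abstract}

\section{Introduction}

Additive models are used in epidemiology because each component can be estimated as accurately as a univariate regression function \cite{Stone}. For a right-censored response, Debbarh and Viallon \cite{DV} combined marginal integration \cite{LN} with inverse probability of censoring weights. They proved that a $k$ times differentiable component has an asymptotically normal estimator at the rate $n^{-k/(2k+1)}$. Their $d$ covariates must have a joint density that is positive on a box and has more than $kd$ derivatives.

Simple study designs violate this condition. Suppose that subjects are recruited on $N$ dates, and that the covariates are the age at recruitment and the date of birth. The covariates then lie on $N$ parallel segments, and the marginal integrals are not defined. If the dates are equally spaced, a periodic pattern can be moved from one component to the other, a difficulty familiar from age--period--cohort analysis \cite{Holford}. For irregular dates, it is not clear how many are needed for the conclusion of \cite{DV} to hold.

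The usual theory does not decide this question. Splines \cite{Stone}, optimally weighted marginal integration \cite{FHM} and smooth backfitting \cite{MLN} are analysed under conditions on joint densities, as are the recent minimax results of \cite{FGL}. Wahl \cite{Wahl} obtains the univariate rate in $L^2$ without a joint density, provided that the maximal correlation between the covariates is less than one. On parallel segments this correlation equals one for every $N$, an extreme form of the concurvity of \cite{BHT}.

We show that the answer is five. With four segments or fewer, no estimator has the univariate rate. With five or more, in almost every position, an asymptotically normal estimator with that rate exists. We compute the least variance of a regular estimator and attain it. We do the same in the critical case of four segments, under an arithmetic condition. The threshold has the same origin as P\'olya's theorem on random walks (see \cite{LP}). Points of the design that share a coordinate form a network resembling $\Z^{N-2}$, and $\Z^{N-2}$ has finite resistance to infinity exactly when $N\ge5$.

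Two earlier ideas are close to ours. First, variances in finite two-way layouts are effective resistances \cite{Tjur,JW}, and their growth in lattice-like networks is studied in \cite{BH}. Here the network is infinite and is dense in a continuous design, and finiteness of its resistance has to be supplemented by a control of small divisors. Second, such divisors occur in boxcar deconvolution \cite{JR}, and our rate for three segments is an analogue of the loss found there. For $M$ boxcars with badly approximable widths, the sum of the first $J$ inverse squared divisors is bounded by $J^{1+1/M}\log J$ in \cite{DP,PS}. That bound loses a power of $n$ for every $M$. We use the exact order, which is $J\log J$ for $M=2$ and $J$ for $M\ge3$.

The estimator is built in Section \ref{sec:not} and the results are stated in Section \ref{sec:res}. Section \ref{sec:app} derives confidence intervals, and Section \ref{sec:proofs} contains the proofs.

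\section{Notations}\label{sec:not}

Let $Y\ge0$ be the response, $C\ge0$ the censoring time and $\bX=(X_1,X_2)$ the covariates. We observe $n$ independent copies of $(Z,\delta,\bX)$, where $Z=\min(Y,C)$ and $\delta=\I_{\{Y\le C\}}$. Write $G(y)=P(C>y)$ and $F(y|\bx)=P(Y>y\mid\bX=\bx)$.

Fix $N\ge2$ distinct \emph{offsets}
\[
a_1=0,\qquad a_2=a\in(0,1],\qquad a_3,\dots,a_N\in(0,a).
\]
The vector $\bX$ lies on the segments $\{(t,t+a_s):0\le t\le1\}$, and
\[
P(X_1\in dt,\ X_2-X_1=a_s)=f_s(t)\,dt .
\]
The offsets can be read from the data and are treated as known. The functions $f_s$, $F$ and $G$ are unknown.

A \emph{pair} $g=(g_1,g_2)$ consists of real square integrable functions on $[0,1]$ and $[0,1+a]$. Set
\[
\nabla_sg(t)=g_1(t)+g_2(t+a_s),\qquad 0\le t\le1 .
\]
We write $\|\cdot\|$ for Lebesgue $L^2$ norms. For a pair of class $C^k$, $\|g\|_k$ is the largest supremum norm of the derivatives of order $0,\dots,k$. Given a measurable function $\psi$, the additive model states that
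\begin{equation}\label{model}
\E\{\psi(Y)\mid\bX=(t,t+a_s)\}=\nabla_sm(t)
\end{equation}
for a pair $m$. As in \cite{DV}, we fix $x_0\in(0,1)$ and a density $q$, and we estimate
\[
\eta(m)=m_1(x_0)-\int m_1q .
\]
For a kernel $K$ and a small $h>0$, put $K_h=h^{-1}K(\cdot/h)$ and
\[
\omega_h(t)=K_h(x_0-t)-q(t),\qquad \theta_h(g)=\int_0^1g_1\omega_h .
\]
Thus $\theta_h(m)$ is a smoothed version of $\eta(m)$. We call $w=(w_1,\dots,w_N)\in L^2[0,1]^N$ a \emph{flow} if
\begin{equation}\label{flow}
\sum_s\int_0^1w_s\nabla_sg=\theta_h(g)\quad\text{for every pair }g .
\end{equation}
Flows take the place of the product weights of marginal integration.

Set aside the first $\lfloor n/\log n\rfloor$ observations as a pilot sample. Cut each segment into bins on which $t$ ranges over an interval of length $\ell_n=1/\lceil n^{2/3}\rceil$. Let $\nu_B$ be the number of remaining observations in the bin $B$, and let $\widehat F_B$ be the Kaplan--Meier estimator of the survival function of $Y$ computed from them. For a flow $w$, define
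\begin{equation}\label{est}
\widehat\eta(w)=\sum_Bw_B\widehat m_B,\qquad \widehat m_B=-\int\psi\,d\widehat F_B,\qquad w_B=\int_Bw_s(t)\,dt .
\end{equation}
Here $s$ is the segment containing $B$, and $\widehat m_B=0$ if $\nu_B=0$.

The pilot sample serves to choose the flow. Cut each segment into $\lceil\log n\rceil$ equal cells, and let $\widehat f_s$ be the pilot histogram. In each cell, form as many disjoint couples of groups of $\nu=\lfloor n^{1/4}\rfloor$ pilot observations as possible, in order of arrival. Let $\widehat V$ be the average of $\nu(\widehat m'-\widehat m'')^2/2$, where $\widehat m'$ and $\widehat m''$ are the Kaplan--Meier integrals of the two groups of a couple. Put $\widehat\gamma_s=\widehat f_s/\widehat V$ on the cell, or $\widehat\gamma_s=1$ if this ratio is undefined. Finally, let $\widehat w$ be the flow minimizing $\sum_s\int w_s^2/\widehat\gamma_s$, let $\widehat\Omega$ be the minimum, and set $\widehat\eta^\star=\widehat\eta(\widehat w)$. The existence of flows is proved in Lemma \ref{lem:div}.

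\section{Hypotheses and Results}\label{sec:res}

Fix an integer $k\ge1$ and constants $\tau>0$ and $L>1$. We denote by $\mathcal P(L)$ the set of laws, together with their pairs $m$, that satisfy the following conditions.
\begin{itemize}
\item[$(C.1)$] $C$ is independent of $(\bX,Y)$.
\item[$(C.2)$] The law of $C$ and the conditional laws of $Y$ have no atoms, $G(\tau)\ge1/L$ and $F(\tau|\bx)\ge1/L$.
\item[$(C.3)$] $\psi$ is bounded and vanishes on $(\tau,\infty)$.
\item[$(C.4)$] The model \eqref{model} holds with $\|m\|_k\le L$.
\item[$(F)$] $1/L\le f_s\le L$ on $[0,1]$ for every $s$.
\end{itemize}
The follow-up requirement in $(C.2)$ and $(C.3)$ corresponds to case $(\mathbf A)(i)$ of \cite{DV}. Condition $(F)$ replaces their assumptions on the joint density. For lower bounds and limit laws we fix a law $P\in\mathcal P(L)$ with one more property.
\begin{itemize}
\item[$(R)$] The $f_s$ are continuous. Along each segment, the law of $Y$ given $\bX=\bx$ is continuous in total variation, and $\mathrm{Var}(\psi(Y)\mid\bX=\bx)>0$.
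\end{itemize}
The next two conditions are always in force. We write $e(t)=\exp(2\pi it)$ and $\widehat K(y)=\int K(t)e(-yt)dt$.
\begin{itemize}
\item[$(K)$] $K$ is continuous and supported in $[-1,1]$, $\int K=1$, $\int t^jK(t)dt=0$ for $1\le j<k$, and $(1+|y|)^2\widehat K(y)$ is bounded.
\item[$(Q)$] $q$ is of class $C^2$ with compact support in $(0,1)$.
\end{itemize}
The position of the segments enters through $\beta=(a_3/a,\dots,a_N/a)$ and the small divisors
\[
d_j=\max_s\ \mathrm{dist}(ja_s/a,\Z),\qquad j\in\Z .
\]
Our upper bounds use the following condition, for some $\kappa\ge1$.
\begin{itemize}
\item[$(D_\kappa)$] There is $c_0>0$ such that $d_j\ge c_0j^{-1/\kappa}$ for all $j\ge1$.
\end{itemize}

\begin{remark}\label{rem:dioph}
(i) By the Borel--Cantelli lemma, almost every $\beta$ satisfies $(D_\kappa)$ for all $\kappa<N-2$. The vectors satisfying $(D_{N-2})$ are called badly approximable. They form a null set of full Hausdorff dimension \cite{Schmidt}.

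(ii) By Dirichlet's theorem, $d_j\to0$ along some sequence $j\to\infty$. For $u(t)=\cos(2\pi jt/a)$ we have $|u(X_1)-u(X_2)|\le2\pi d_j$, while $\mathrm{Var}\,u(X_1)\to1/2$. Hence the maximal correlation of $X_1$ and $X_2$ is one, for all $N$ and all offsets.
\end{remark}

We now describe the alternatives used in the lower bounds. Let $\Lambda_{\bx}$ be the conditional cumulative hazard of $Y$. For $y\le\tau$ let $Q_{\bx}(y)=\E\{\psi(Y)\mid Y>y,\bX=\bx\}$, and put
\begin{equation}\label{phi}
\xi_{\bx}=\frac{\psi-Q_{\bx}}{G}\,\I_{[0,\tau]},\quad
\varphi_{\bx}(z,\delta)=\delta\xi_{\bx}(z)-\int_0^z\xi_{\bx}\,d\Lambda_{\bx},\quad
V(\bx)=\E\{\xi_{\bx}^2(Y)G(Y)\mid\bX=\bx\}.
\end{equation}
Let $P_g$ be obtained from $P$ by multiplying the conditional law of $Y$ by
\[
1+\{g_1(x_1)+g_2(x_2)\}\,\varphi_{\bx}(y,1)/V(\bx).
\]
The laws of $\bX$ and $C$ are unchanged. By Lemma \ref{lem:pert}, there is $\lambda_0>0$ such that, for $\|g\|_k\le\lambda_0$, the law $P_g$ has the pair $m+g$, belongs to $\mathcal P(2L)$ and satisfies $(R)$.

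\begin{theorem}\label{th:rate}
Set
\[
\epsilon_n=\begin{cases}
1,&N=2,\\
n^{-k/(2k+2)},&N=3,\\
(\log n/n)^{k/(2k+1)},&N=4,\\
n^{-k/(2k+1)},&N\ge5 .
\end{cases}
\]
Let $P\in\mathcal P(L)$ satisfy $(R)$, and let $0<\lambda\le\lambda_0$.
\begin{itemize}
\item[(i)] For all offsets, the infimum over all estimators $T_n$ satisfies
\[
\liminf_{n\to\infty}\ \epsilon_n^{-1}\inf_{T_n}\sup_{\|g\|_k\le\lambda}\E_{P_g}|T_n-\eta(m+g)|>0 .
\]
\item[(ii)] If $N\le4$, then for all offsets and every sequence of estimators there is a fixed $g$, with $\|g\|_k\le\lambda$, such that $n^{k/(2k+1)}\{T_n-\eta(m+g)\}$ is not bounded in $P_g$-probability.
\item[(iii)] Assume $(D_1)$ if $N=3$, $(D_2)$ if $N=4$, and $(D_\kappa)$ for some $\kappa>2$ if $N\ge5$. In these three cases an estimator of the form \eqref{est} has mean squared error $O(\epsilon_n^2)$, uniformly on $\mathcal P(2L)$.
\end{itemize}
\end{theorem}

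The limit variances are expressed through the \emph{conductances} $\gamma_s$ and the \emph{energy} $\En$,
\[
\gamma_s(t)=\frac{f_s(t)}{V(t,t+a_s)},\qquad \En(g)=\sum_s\int_0^1(\nabla_sg)^2\gamma_s .
\]
Let $\mathcal O=x_0+\sum_sa_s\Z$, $\mathcal O_1=\mathcal O\cap[0,1]$ and $\mathcal O_2=\mathcal O\cap[0,1+a]$. For functions $\phi=(\phi_1,\phi_2)$ on $\mathcal O_1$ and $\mathcal O_2$, define
\begin{equation}\label{res}
\mathcal D(\phi)=\sum_s\sum_{y\in\mathcal O_1}\gamma_s(y)\{\phi_1(y)+\phi_2(y+a_s)\}^2,\qquad
\frac1{\mathcal R(x_0)}=\inf\mathcal D(\phi),
\end{equation}
the infimum being over finitely supported $\phi$ with $\phi_1(x_0)=1$. Changing the sign of $\phi_2$ shows that $\mathcal R(x_0)$ is an effective resistance from $x_0$ to infinity. The network is bipartite, and joins $y\in\mathcal O_1$ to $y+a_s\in\mathcal O_2$ with conductance $\gamma_s(y)$.

When $N=4$, define a quadratic form in $\vartheta=(\vartheta_3,\vartheta_4)$, identified with its $2\times2$ matrix, by
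\begin{equation}\label{A}
A(\vartheta)=\inf_g\sum_{s=1}^4\int_0^1(\vartheta_s+\nabla_sg)^2\gamma_s,\qquad\text{where }\vartheta_1=\vartheta_2=0 .
\end{equation}
Fix $c>0$. We consider two cases.
\begin{itemize}
\item[(I)] $N\ge5$, $(D_\kappa)$ holds for some $\kappa>2$, and $0,1\notin\mathcal O$. Set
\[
r_n=n^{k/(2k+1)},\qquad\sigma^2=\frac{\|K\|^2}{c}\,\mathcal R(x_0).
\]
\item[(II)] $N=4$ and $(D_2)$ holds. Set
\[
r_n=\Big(\frac n{\log n}\Big)^{k/(2k+1)},\qquad\sigma^2=\frac{\|K\|^2}{c}\,\frac{a}{4\pi(2k+1)\sqrt{\det A}} .
\]
\end{itemize}
In both cases the bandwidth is $h_n=c\,r_n^{-1/k}$, and
\[
b=\frac{(-c)^k}{k!}\,m_1^{(k)}(x_0)\int t^kK(t)\,dt .
\]
We call an estimator $T_n$ \emph{regular with variance} $\sigma_T^2>0$ if, for some $\lambda\in(0,\lambda_0]$,
\[
r_n\{T_n-\theta_{h_n}(m+g_n)\}\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,\sigma_T^2)\quad\text{under }P_{g_n},
\]
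whenever $\|g_n\|_k\le\lambda$ and $\En(g_n)\le1/n$. This is a limit law of the kind proved in \cite{DV}, with the bias of the kernel $K$, required to persist under local alternatives.

\begin{theorem}\label{th:clt}
Let $P\in\mathcal P(L)$ satisfy $(R)$. In cases (I) and (II) we have $0<\sigma<\infty$ and
\[
\frac{r_n\{\widehat\eta^\star-\eta(m)\}-b}{\sigma}\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,1).
\]
The estimator $\widehat\eta^\star$ is regular with variance $\sigma^2$. Every regular estimator has $\sigma_T^2\ge\sigma^2$, even if it uses the true $f_s$ and $G$.
\end{theorem}

For a given $x_0$, the condition $0,1\notin\mathcal O$ excludes countably many hyperplanes of offsets. With Remark \ref{rem:dioph}, this gives the threshold.

\begin{corollary}
Fix $x_0$, and consider the laws that satisfy $(R)$ and belong to $\mathcal P(L)$ for some $L$, assuming that there are any. If $N\ge5$, then for almost all offsets one estimator is asymptotically normal at the rate $n^{-k/(2k+1)}$ under each of these laws. If $N\le4$, there are no offsets for which such an estimator exists.
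\end{corollary}

\begin{remark}
For $d=2$, the variance in \cite{DV} can be written $c^{-1}\|K\|^2\int q_2^2\,(H/f)\,dx_2$. Here $f$ is the joint density, $q_2$ is the integrating density and $H=\E\{\psi^2(Y)/G(Y)\mid\bX\}$. The integral is the energy of a unit current $q_2$ leaving $x_0$ through resistances $H/f$. On segments the current has only $N$ exits and must travel on through the whole network, which leads to \eqref{res}. In case (II) most of the energy is spent far away in the network, and the variance does not depend on $x_0$.
\end{remark}

The proofs run as follows. We first show that the variance of \eqref{est} is governed by the energy of the flow. We then show that a pair of small energy is close to a periodic one, so that Fourier series give the rates. The constant in case (I) comes from magnifying pairs around the points of $\mathcal O$. The constant in case (II) comes from a homogenization argument and a count of lattice points.

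\section{Application: confidence intervals and recruitment dates}\label{sec:app}

\subsection{Confidence intervals}
Choose $K$ with $\int t^kK(t)dt=0$, so that $b=0$. The proof of Theorem \ref{th:clt} shows that $r_n^2\widehat\Omega/n\to\sigma^2$ in probability. Therefore
\[
\Big[\widehat\eta^\star\pm1.96\,(\widehat\Omega/n)^{1/2}\Big]
\]
has asymptotic coverage $95\%$ at each law covered by that theorem. The formula is the same in both cases, and neither $\mathcal R(x_0)$ nor $A$ has to be computed.

\subsection{Illustration: age and cohort effects}
Take the range of ages at recruitment as the unit of time. Let $X_1$ be the maximal age minus the age of the subject, and let $X_2$ be the date of birth, with a suitable origin. The offsets are then the recruitment dates, assumed to be exact. The condition $a\le1$ says that recruitment lasts no longer than the range of ages.

With two dates, or with any number of equally spaced dates, some $d_j$ with $j\ge1$ vanishes, and the age effect is not identified. The vectors
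\[
2^{1/2}-1,\qquad(2^{1/3}-1,\ 2^{2/3}-1),\qquad(2^{1/4}-1,\ 2^{1/2}-1,\ 2^{3/4}-1)
\]
are badly approximable \cite{Schmidt}. Used as $\beta$, they give designs with three, four and five dates. For $k=2$, the minimax rates of these designs are $n^{-1/3}$, $(\log n/n)^{2/5}$ and $n^{-2/5}$. By Theorem \ref{th:rate}(i), no other choice of as many dates with $a\le1$ gives a better rate.

\section{Proofs}\label{sec:proofs}

The symbol $\lesssim$ hides constants that do not depend on $n$, $h$, $g$, $w$, or on the parameters $J$ and $\rho$ introduced below.

\subsection{Kaplan--Meier integrals and alternatives}

The identities behind Lemmas \ref{lem:km} and \ref{lem:pert} are classical \cite{Gill,EJ,Akritas}. We give the proofs because we need uniform bounds.

\begin{lemma}\label{lem:km}
Let $Y$ and $C$ be independent and atomless, with $F(\tau),G(\tau)\ge1/L$. Define $\varphi$ and $V$ by \eqref{phi}, without covariates. Then $\varphi(Z,\delta)$ is bounded and centred, with variance $V$. The Kaplan--Meier integral of $\nu$ observations satisfies
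\[
\widehat m-\E\psi(Y)=\frac1\nu\sum_{i=1}^\nu\varphi(Z_i,\delta_i)+R+R',
\]
where $\E R=0$, $\E R^2\lesssim\nu^{-2}$ and $\E R'^2\lesssim(1-L^{-2})^\nu$. All bounds depend only on $L$ and $\sup|\psi|$.
\end{lemma}

\begin{proof}
Let $M_i(y)=\delta_i\I_{\{Z_i\le y\}}-\Lambda(y\wedge Z_i)$, $M=\sum_iM_i$ and $\mathcal Y(y)=\sum_i\I_{\{Z_i\ge y\}}$. The martingale $M$ has predictable variation $\int\mathcal Y\,d\Lambda$, and $\Lambda(\tau)\le\log L$. Since $\varphi(Z_i,\delta_i)=\int\xi\,dM_i$, the first assertion follows.

We have $dQ=-(\psi-Q)d\Lambda$, $Q(0)=\E\psi(Y)$ and $Q(\tau)=0$. Let $\widehat\Lambda$ be the Nelson--Aalen estimator. Integration by parts of $\widehat FQ$ gives
\[
\widehat m-\E\psi(Y)=\int_0^\tau\widehat F_-(\psi-Q)\,d(\widehat\Lambda-\Lambda)
=\int_0^\tau\widehat F_-(\psi-Q)\frac{\I_{\{\mathcal Y>0\}}}{\mathcal Y}\,dM+R'.
\]
Here $R'$ is bounded and vanishes unless $\mathcal Y(\tau)=0$, which gives the bound on $R'$. The variable $\mathcal Y(y)$ is binomial with success probability $F(y)G(y)\ge L^{-2}$. Hence the stochastic integral has second moment $O(1/\nu)$. Applying this to $\psi=\I_{[0,y)}$ gives $\E\{\widehat F(y-)-F(y)\}^2\lesssim1/\nu$ for $y\le\tau$.

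Put $D=\nu\widehat F_-\I_{\{\mathcal Y>0\}}/\mathcal Y-1/G$. The event $\mathcal Y(y)<\nu/(2L^2)$ has exponentially small probability, and $|D|\le\nu+L$. Outside this event, $|D|\lesssim|\widehat F_--F|+|\mathcal Y/\nu-FG|$. Thus $\E D^2(y)\lesssim1/\nu$. The remainder $R=\nu^{-1}\int_0^\tau(\psi-Q)D\,dM$ is therefore centred, with $\E R^2\lesssim\nu^{-2}$.
\end{proof}

Let $\varphi_B$ and $V_B$ correspond to the law of $Y$ given $\bX\in B$. Let $E_n$ be the event that $|\nu_B/\E\nu_B-1|\le n^{-1/10}$ for all bins. Since $\E\nu_B\asymp n^{1/3}$, Chernoff's bound shows that $P(E_n^c)$ decreases faster than every power of $n$.

\begin{lemma}\label{lem:lin}
Uniformly over $\mathcal P(L)$, $h$ and nonrandom flows $w$,
\[
\widehat\eta(w)-\theta_h(m)=\sum_{B:\,\nu_B>0}\frac{w_B}{\nu_B}\sum_{i\in B}\varphi_B(Z_i,\delta_i)+R_n,\qquad\E R_n^2\lesssim n^{-4/3}\|w\|^2 .
\]
Moreover, $\E\{\widehat\eta(w)-\theta_h(m)\}^2\lesssim\|w\|^2/n$.
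\end{lemma}

\begin{proof}
We have $\sum_B|w_B|\lesssim\|w\|$ and $\sum_Bw_B^2\le\ell_n\|w\|^2$. All terms are $O(\|w\|)$, so $E_n^c$ is negligible. Since $\nabla_sm$ is Lipschitz, \eqref{flow} gives
\[
\Big|\sum_Bw_B\E\{\psi(Y)\mid\bX\in B\}-\theta_h(m)\Big|\lesssim\ell_n\|w\| .
\]
Condition on the bin of each observation. The bins are then independent, and by $(C.1)$ Lemma \ref{lem:km} applies in each of them. On $E_n$, the centred remainders contribute a second moment $\lesssim\sum_Bw_B^2\nu_B^{-2}\lesssim n^{-4/3}\|w\|^2$. The remainders $R'$ are exponentially small in mean square. The leading term has conditional variance $\sum_Bw_B^2V_B/\nu_B\lesssim\|w\|^2/n$.
\end{proof}

\begin{lemma}\label{lem:pert}
Under $(R)$, the $\gamma_s$ are continuous and positive. There is $\lambda_0>0$ such that, for $\|g\|_k\le\lambda_0$, the law $P_g$ has the pair $m+g$, belongs to $\mathcal P(2L)$ and satisfies $(R)$. The likelihood ratio of one observation with respect to $P$ is
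\begin{equation}\label{lr}
1+\{g_1(X_1)+g_2(X_2)\}\,\varphi_{\bX}(Z,\delta)/V(\bX).
\end{equation}
It is at least $1/2$ and has variance $\En(g)$.
\end{lemma}

\begin{proof}
Fix $\bx$ and let $M^Y(y)=\I_{\{Y\le y\}}-\Lambda(y\wedge Y)$. Then
\[
\varphi(Y,1)=\int\xi\,dM^Y,\qquad\psi(Y)-\E\psi(Y)=\int_0^\tau(\psi-Q)\,dM^Y .
\]
It follows that $\E\varphi(Y,1)=0$ and $\E\{\psi(Y)\varphi(Y,1)\}=V\ge\mathrm{Var}\,\psi(Y)$. Under $(C.2)$, both $V$ and $\varphi$ (in supremum norm) are Lipschitz functions of the law of $Y$ in total variation. So $V$ is continuous and positive, and $\varphi/V$ is bounded and continuous in $\bx$. This proves the assertions on $\gamma_s$ and $P_g$ for small $\lambda_0$. The martingale property gives $\E\{\varphi(Y,1)\mid Y>z\}=\varphi(z,0)$, whence \eqref{lr}. Its variance follows from Lemma \ref{lem:km}.
\end{proof}

\subsection{Reduction to periodic functions}

In this subsection the $\gamma_s$ may be any functions bounded away from $0$ and $\infty$. For an $a$-periodic function we write $u=\sum_ju_je(j\cdot/a)$. For $0<\rho\le1/2$, let $\Gamma_\rho=\{j\in\Z:d_j\le\rho\}$, and let $u^\rho$ be the part of $u$ with frequencies in $\Gamma_\rho$.

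\begin{lemma}\label{lem:dec}
Every pair can be written $g=(u,-u)+v$, where $u$ is $a$-periodic and
\[
\|v\|\lesssim\|\nabla_1g\|+\|\nabla_2g\|,\qquad\sum_jd_j^2|u_j|^2\lesssim\En(g).
\]
The pair $v^\rho=g-(u^\rho,-u^\rho)$ satisfies $\|v^\rho\|^2\lesssim\rho^{-2}\En(g)$.
\end{lemma}

\begin{proof}
Let $-u$ be the periodic extension of the restriction of $g_2$ to $[0,a)$. On $[0,1]$ we have $g_2(\cdot+a)-g_2=\nabla_2g-\nabla_1g$. Hence
\begin{equation}\label{v}
v_2(z)=\sum_{1\le i\le z/a}(\nabla_2g-\nabla_1g)(z-ia),\qquad v_1=\nabla_1g-v_2\ \text{ on }[0,1].
\end{equation}
This bounds $v$. Next, $u-u(\cdot+a_s)=\nabla_sg-\nabla_sv$ on $[0,1]$, an interval that contains a period. Parseval's identity and $\sum_s|1-e(ja_s/a)|^2\asymp d_j^2$ give the second bound. The third follows from the first two.
\end{proof}

Define
\[
\Omega(h)=\sup\{\theta_h(g)^2:\En(g)\le1\}.
\]
If $\Omega(h)$ is finite, then $(\nabla_sg)_s\mapsto\theta_h(g)$ is a well defined bounded linear form. By the Riesz theorem, flows exist and
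\begin{equation}\label{thomson}
\Omega(h)=\min_{w\text{ flow}}\|w\|_*^2,\qquad\text{where }\|w\|_*^2=\sum_s\int_0^1w_s^2/\gamma_s .
\end{equation}
Put $\omega_{h,j}=\int\omega_h(t)e(jt/a)dt$. By $(K)$ and $(Q)$, $\omega_{h,0}=0$ and $|\omega_{h,j}|\lesssim(1+|j|h)^{-2}$.

\begin{lemma}\label{lem:div}
Under $(D_\kappa)$, for small $h$,
\begin{equation}\label{div}
\sum_{j\in\Gamma_\rho\setminus\{0\}}\frac{d_j^{-2}}{(1+|j|h)^4}\lesssim
\begin{cases}
h^{-2/\kappa},&1\le\kappa<2,\\
h^{-1}\log(1/h),&\kappa=2,\\
h^{-1}\rho^{\kappa-2},&\kappa>2 .
\end{cases}
\end{equation}
The same bound, with $\rho=1/2$, holds for $\Omega(h)$.
\end{lemma}

\begin{proof}
Distinct $j,j'\in\Gamma_\rho$ satisfy $d_{j-j'}\le2\rho$, so that
\begin{equation}\label{gap}
|j-j'|\ge\{c_0/(2\rho)\}^\kappa .
\end{equation}
As $0\in\Gamma_\rho$, the set $\Gamma_\rho\cap[1,J]$ has $O(J\rho^\kappa)$ elements. Sorting the $d_j$ into dyadic ranges gives
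\[
\sum_{j\in\Gamma_\rho\cap[1,J]}d_j^{-2}\lesssim J\sum_{i\ge0:\ 2^{-i}\rho\ge c_0J^{-1/\kappa}}(2^{-i}\rho)^{\kappa-2}.
\]
Apply this with $J=2^l/h$, multiply by $2^{-4l}$ and sum over $l\ge0$ to obtain \eqref{div}. Finally, $|\theta_h(g)|\le\|v\|\|\omega_h\|+\sum_j|u_j\omega_{h,j}|$ and $\|\omega_h\|^2\lesssim1/h$. Lemma \ref{lem:dec} and the Cauchy--Schwarz inequality bound $\Omega(h)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}

\emph{Proof of (i).} Let $p_j(t)=\cos\{2\pi j(t-x_0)/a\}$. Each integral $\int p_jq$ with $j\ge1$ is less than one, and these integrals tend to zero. Hence $\inf_{j\ge1}\eta(p_j,-p_j)>0$. If $d_j=0$ for some $j\ge1$, which is the case when $N=2$, then multiples of $(p_j,-p_j)$ change $\eta$ without changing the law. Both (i) and (ii) are then immediate.

Otherwise, set $S_J=\sum_{j=1}^Jd_j^{-2}$ and
\[
g^J=J^{-k}S_J^{-1}\sum_{j=1}^Jd_j^{-2}\,(p_j,-p_j).
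\]
The triangle inequality and Parseval's identity give
\begin{equation}\label{gJ}
\|g^J\|_k\lesssim1,\qquad\eta(g^J)\gtrsim J^{-k},\qquad\En(g^J)\lesssim J^{-2k}/S_J .
\end{equation}
To bound $S_J$ from below, cut the torus $(\R/\Z)^{N-2}$ into $l^{N-2}$ equal cubes. One cube contains at least $J/l^{N-2}$ of the points $j\beta$, $0\le j\le J$. Taking differences, we find at least $J/(2l^{N-2})$ indices $1\le j\le J$ with $d_j\le1/l$, provided that $l^{N-2}\le J/2$. Since $d_j^{-2}\ge\sum_{l\le1/d_j}l$, for large $J$ we get
\[
S_J\ge\frac J2\sum_{l:\ l^{N-2}\le J/2}l^{3-N}\gtrsim
\begin{cases}J^2,&N=3,\\ J\log J,&N=4,\\ J,&N\ge5 .\end{cases}
\]
Thus $J_n=\lceil\epsilon_n^{-1/k}\rceil$ satisfies $n\En(g^{J_n})\lesssim1$ and $\eta(g^{J_n})\gtrsim\epsilon_n$.

Let $\|g\|_k<\lambda$ and $g_n=g+\mu g^{J_n}$, with $\mu>0$ small and fixed. By Lemma \ref{lem:pert}, the $\chi^2$ divergence between the laws of the sample under $P_{g_n}$ and $P_g$ is at most $\exp\{2n\mu^2\En(g^{J_n})\}-1$. For small $\mu$, their total variation distance is therefore at most $1/4$. The two targets differ by at least a constant times $\epsilon_n$. Le Cam's two-point argument proves (i).

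\medskip\noindent\emph{Proof of (ii).} Suppose that the assertion fails. The closed ball $\|g\|_k\le\lambda$ is then the union, over integers $M$, of the sets
\[
\mathcal B_M=\Big\{g:\ P_g\big(n^{k/(2k+1)}|T_n-\eta(m+g)|\le M\big)\ge3/4\ \text{ for all }n\ge M\Big\}.
\]
These sets are closed, because $\eta$ is continuous and $P_g$ is continuous in total variation. By Baire's theorem, one of them contains an open ball with some centre $g$. For small $\mu$ it also contains every $g_n=g+\mu g^{J_n}$. When $N\le4$ we have $n^{k/(2k+1)}\epsilon_n\to\infty$. The events in the definition of $\mathcal B_M$ for $g$ and $g_n$ are thus disjoint for large $n$. This forces a total variation distance of at least $1/2$, a contradiction.

\medskip\noindent\emph{Proof of (iii).} Take the flow of least norm $\|w\|$, which depends only on the offsets, $x_0$, $K$, $q$ and $h$. Taylor's formula gives $|\theta_h(m)-\eta(m)|\lesssim h^k$. By Lemma \ref{lem:lin}, the mean squared error is $O(h^{2k}+\|w\|^2/n)$. Bound $\|w\|^2$ by Lemma \ref{lem:div} and \eqref{thomson} with $\gamma_s=1$, and choose $h=\epsilon_n^{1/k}$. \qed

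\subsection{Proof of Theorem \ref{th:clt}}

The main step is to find the exact size of $\Omega(h)$, together with smooth pairs that nearly attain it.

\begin{lemma}\label{lem:main}
In case (I), $0<\mathcal R(x_0)<\infty$. In case (II), $A$ is positive definite. As $h\to0$,
\[
\Omega(h)\sim\frac{\|K\|^2\,\mathcal R(x_0)}h\ \text{ in case (I)},\qquad
\Omega(h)\sim\frac{a\|K\|^2}{4\pi\sqrt{\det A}}\,\frac{\log(1/h)}h\ \text{ in case (II)}.
\]
In both cases, for every $\varepsilon>0$ there are pairs $g^h$ such that
\begin{equation}\label{near}
\theta_h(g^h)=1,\qquad\|g^h\|_k=O(h^{-k}),\qquad\limsup_{h\to0}\En(g^h)\,\Omega(h)\le1+\varepsilon .
\end{equation}
\end{lemma}

\subsubsection{The case of five segments or more}

\emph{Lower bound for $\Omega(h)$.} Take a finitely supported $\phi$ with $\phi_1(x_0)=1$, and a smooth $\widetilde K$ supported in $[-1,1]$ and close to $K$ in $L^2$. Put
\[
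g_i(t)=\sum_{y\in\mathcal O_i}\phi_i(y)\,\widetilde K\Big(\frac{y-t}h\Big),\qquad i=1,2 .
\]
For small $h$, the function $\nabla_sg$ is a sum of disjoint bumps centred at points $y\in\mathcal O_1$, with coefficients $\phi_1(y)+\phi_2(y+a_s)$. No bump is cut by an endpoint, since $0,1\notin\mathcal O$. Hence
\[
h^{-1}\En(g)\to\|\widetilde K\|^2\mathcal D(\phi),\qquad\theta_h(g)\to\int K\widetilde K,\qquad\|g\|_k=O(h^{-k}).
\]
Optimizing over $\phi$ and $\widetilde K$ gives $\liminf h\Omega(h)\ge\|K\|^2\mathcal R(x_0)$. By Lemma \ref{lem:div}, $\mathcal R(x_0)$ is finite, and it is positive by \eqref{res}. Once the matching upper bound is proved, the pairs $g/\theta_h(g)$ give \eqref{near}.

\medskip\noindent\emph{Upper bound for $\Omega(h)$.} Consider a sequence $h\to0$ and pairs $g=g^{(h)}$ with $\En(g)\le h$. We must show that $\limsup\theta_h(g)^2\le\|K\|^2\mathcal R(x_0)$, and we may pass to a subsequence along which this upper limit is a limit. Decompose $g$ by Lemma \ref{lem:dec}. Subtracting the constant pair $(u_0,-u_0)$, we may assume that $u_0=0$. Since $\sum_{j\ne0}j^{-4}d_j^{-2}<\infty$, we have $|\int g_1q|\lesssim h^{1/2}$.

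For $y\in\mathcal O_i$ and $h$ small enough, define $\phi_i^h(y)=\int g_i(t)K_h(y-t)dt$. Then $\theta_h(g)=\phi_1^h(x_0)+o(1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{edge}
\{\phi_1^h(y)+\phi_2^h(y+a_s)\}^2\le\frac{\|K\|^2}h\int_{y-h}^{y+h}(\nabla_sg)^2 .
\end{equation}
Now write $g=(u^\rho,-u^\rho)+v^\rho$. By Lemma \ref{lem:dec} and \eqref{div}, the first part contributes to each $\phi_i^h(y)$ at most
\[
\sum_{j\in\Gamma_\rho\setminus\{0\}}|u_j|\,|\widehat K(jh/a)|\lesssim\rho^{\kappa/2-1}.
\]
On any finite subset of $\mathcal O_i$, the intervals $[y-h,y+h]$ are disjoint for small $h$. The squares of the contributions of $v^\rho$ then sum to at most $\|K\|^2h^{-1}\|v^\rho\|^2\lesssim\rho^{-2}$.

In particular each $\phi_i^h(y)$ stays bounded, and along a further subsequence $\phi^h$ converges pointwise to some $\phi$. For every $\rho$, the two bounds show that $\phi$ is the sum of a square summable function and a function bounded by a constant times $\rho^{\kappa/2-1}$. As $\kappa>2$, the set where $|\phi|>\varepsilon$ is finite for every $\varepsilon>0$.

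Multiply \eqref{edge} by $\gamma_s(y)$, sum over finitely many $(s,y)$ and let $h\to0$. By continuity of the $\gamma_s$, this gives $\mathcal D(\phi)\le\|K\|^2$. The map $z\mapsto\mathrm{sign}(z)(|z|-\varepsilon)_+$ is odd and $1$-Lipschitz. Applied to $\phi$, it produces a finitely supported function and does not increase $\mathcal D$. By \eqref{res},
\[
(|\phi_1(x_0)|-\varepsilon)_+^2\le\|K\|^2\mathcal R(x_0).
\]
Letting $\varepsilon\to0$ proves Lemma \ref{lem:main} in case (I). \qed

\subsubsection{The case of four segments}

We use primal and dual correctors, as in homogenization theory \cite{JKO}. The index $l$ takes the values $3$ and $4$, and $[U]$ denotes the mean of a periodic function over a period.

In the decomposition of Lemma \ref{lem:dec}, $\int_0^a(\vartheta_l+\nabla_lg)=a\vartheta_l+\int_0^a\nabla_lv$. The bound on $v$ involves only the first two segments, so $|\vartheta|^2\lesssim A(\vartheta)$. Thus $A$ is positive definite.

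For a real periodic $u$, set $U_s=u-u(\cdot+a_s)$, so that $U_1=U_2=0$. Parseval's identity gives
\begin{equation}\label{alpha}
[A(U_3,U_4)]=\sum_j\alpha_j|u_j|^2,\qquad\alpha_j=\bar z_j^{\top}Az_j\asymp d_j^2,\qquad z_j=\big(1-e(ja_l/a)\big)_{l=3,4}.
\end{equation}
We shall prove that $\Omega(h)\sim\Sigma(h)$, where $\Sigma(h)=\sum_{j\ne0}|\omega_{h,j}|^2/\alpha_j$.

\medskip\noindent\emph{Step 1: evaluation of $\Sigma(h)$.} Let $\vartheta^j\in[-1/2,1/2)^2$ represent $j\beta$ modulo $\Z^2$. Let $n(J,y)$ count the indices $1\le j\le J$ with $A(\vartheta^j)\le y^2$. For $y$ below a fixed constant, this is the number of points of the unimodular lattice $\{(j,j\beta-p):j\in\Z,\ p\in\Z^2\}$ in the cylinder $(0,J]\times\{A\le y^2\}$.

As in \cite{Dani}, apply the map $\mathrm{diag}(T^{-2},T,T)$, here with $T=(J/y)^{1/3}\ge1$. The cylinder becomes a fixed cylinder dilated by $(Jy^2)^{1/3}$. Because $|j|d_j^2\ge c_0^2$ for $j\ne0$, the nonzero vectors of the new lattice have length bounded below, uniformly in $T$. By Minkowski's second theorem, this lattice has a fundamental cell of bounded diameter. Counting cells gives
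\[
n(J,y)=\frac{\pi Jy^2}{\sqrt{\det A}}+O\big((Jy^2)^{2/3}\big)\qquad\text{for }y\ge c_1J^{-1/2},
\]
where $c_1>0$ is chosen, using $(D_2)$, so that $n(J,y)=0$ for smaller $y$. Therefore
\[
\sum_{j=1}^J\frac1{A(\vartheta^j)}=\int_0^\infty\frac{2n(J,y)}{y^3}\,dy=\frac{\pi J\log J}{\sqrt{\det A}}+O(J).
\]
We have $\alpha_j^{-1}=\{4\pi^2A(\vartheta^j)\}^{-1}+O(d_j^{-1})$, and \eqref{gap} gives $\sum_{j=1}^Jd_j^{-1}=O(J)$. Hence
\begin{equation}\label{count}
\sum_{j=1}^J\frac1{\alpha_j}=\frac{J\log J}{4\pi\sqrt{\det A}}+O(J).
\end{equation}
Removing $q$ from $\omega_h$ changes $\Sigma(h)^{1/2}$ by $O(1)$, and replaces $|\omega_{h,j}|$ by $|\widehat K(jh/a)|$. By \eqref{count}, for $D\ge1$ the indices $|j|>D/h$ contribute $O(D^{-2}h^{-1}\log(1/h))$. On the remaining range, approximate $|\widehat K|^2$ by step functions and apply \eqref{count}. With Plancherel's identity we obtain
\begin{equation}\label{Sigma}
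\Sigma(h)\sim\frac{a\|K\|^2}{4\pi\sqrt{\det A}}\,\frac{\log(1/h)}h .
\end{equation}

\medskip\noindent\emph{Step 2: functions with frequencies in $\Gamma_\rho$.} Let $U$ and $U'$ be real periodic functions with frequencies in $\Gamma_\rho$. For a pair $g$, write $Ug=(Ug_1,Ug_2)$. Then
\begin{equation}\label{prod}
\nabla_s(Ug)=U\nabla_sg+\{U(\cdot+a_s)-U\}\,g_2(\cdot+a_s),\qquad[\{U(\cdot+a_s)-U\}^2]\lesssim\rho^2[U^2].
\end{equation}
Moreover, for a fixed bounded piecewise continuous function $\varpi$,
\begin{equation}\label{avg}
\int_0^1\varpi UU'=[UU']\int_0^1\varpi+o(1)\,[U^2]^{1/2}[U'^2]^{1/2}\qquad\text{as }\rho\to0,
\end{equation}
uniformly in $U$ and $U'$. Indeed, by polarization it suffices to take $U=U'$. Extend $\varpi$ by zero and let $\varpi^\circ=\sum_{i\in\Z}\varpi(\cdot+ia)$ be its periodization. The integral equals $\int_0^a\varpi^\circ U^2$. Enclose $\varpi^\circ$ between two trigonometric polynomials whose integrals are arbitrarily close. By \eqref{gap}, for small $\rho$ the gaps of $\Gamma_\rho$ exceed their degrees. For either polynomial $p$ we then have $\int_0^apU^2=[U^2]\int_0^ap$, which proves \eqref{avg}.

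\medskip\noindent\emph{Step 3: lower bound for $\Omega(h)$.} Fix $\varepsilon\in(0,1)$. Formula \eqref{A} is a squared distance to a linear subspace, and orthogonal projection is linear. Since smooth pairs are dense, there are smooth pairs $\chi^3,\chi^4$ such that
\[
\sum_s\int_0^1\Big(\vartheta_s+\sum_l\vartheta_l\nabla_s\chi^l\Big)^2\gamma_s\le(1+\varepsilon)A(\vartheta)\quad\text{for all }\vartheta .
\]
Let $u_j=\overline{\omega_{h,j}}/\alpha_j$ for $j\in\Gamma_\rho$ with $0<|j|\le D/h$, and $u_j=0$ otherwise. The function $u$ is real. Put
\[
g=(u,-u)+\sum_lU_l\chi^l,\qquad\Sigma'=\sum_j\alpha_j|u_j|^2=\int u\,\omega_h .
\]
By \eqref{alpha}, \eqref{prod} and \eqref{avg}, we can fix $\rho$ so small that $\En(g)\le(1+2\varepsilon)\Sigma'$ for all $h$ and $D$. The indices outside $\Gamma_\rho$ contribute $O(\rho^{-2}h^{-1})$ to $\Sigma(h)$. Hence, for a large fixed $D$ and small $h$, we have $(1-\varepsilon)\Sigma(h)\le\Sigma'\le\Sigma(h)$. Also
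\[
\theta_h(g)=\Sigma'+O\big((\Sigma'/h)^{1/2}\big)\sim\Sigma',\qquad
\|g\|_k=O\Big(h^{-k}\sum_{1\le j\le D/h}\alpha_j^{-1}\Big)=O\big(h^{-k}\Sigma(h)\big).
\]
As $\varepsilon$ is arbitrary, $\liminf\Omega(h)/\Sigma(h)\ge1$. Once the matching upper bound is proved, the pairs $g/\theta_h(g)$ give \eqref{near}.

\medskip\noindent\emph{Step 4: dual correctors.} Call $\zeta\in L^2[0,1]^4$ a \emph{circulation} if $\sum_s\int\zeta_s\nabla_sg=0$ for all pairs $g$. We claim that bounded piecewise continuous circulations are dense among all circulations.

In Lemma \ref{lem:dec}, the functions $u$, $\nabla_1g$ and $\nabla_2g$ can be prescribed freely, and they determine $g$ through \eqref{v}. Varying $u$ shows that a circulation satisfies
\begin{equation}\label{circ}
\sum_l\{\zeta_l^\circ-\zeta_l^\circ(\cdot-a_l)\}=0 .
\end{equation}
Varying $\nabla_1g$ and $\nabla_2g$ expresses $\zeta_1$ and $\zeta_2$ as fixed finite linear combinations of translates of $\zeta_3$ and $\zeta_4$, restricted to intervals. These conditions together characterize circulations.

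Given a circulation, convolve $\zeta_3^\circ$ and $\zeta_4^\circ$ with the same mollifier. This preserves \eqref{circ}. Approximate $\zeta_l$ on $[a,1]$ by a continuous function, and define the approximation on $[0,a)$ so that its periodization is the mollified $\zeta_l^\circ$. Then define the first two coordinates by the linear combinations above. This proves the claim.

The residual of the projection in \eqref{A}, multiplied by $\gamma_s$, is a circulation $\zeta$. It is linear in $\vartheta$ and satisfies $2\sum_s\vartheta_s\int\zeta_s-\|\zeta\|_*^2=A(\vartheta)$. By the claim, there are bounded piecewise continuous circulations $\zeta^3,\zeta^4$ such that
\begin{equation}\label{dual}
2\sum_{s,l}\vartheta_s\vartheta_l\int_0^1\zeta_s^l-\Big\|\sum_l\vartheta_l\zeta^l\Big\|_*^2\ge(1-\varepsilon)A(\vartheta)\quad\text{for all }\vartheta .
\end{equation}

\medskip\noindent\emph{Step 5: upper bound for $\Omega(h)$.} Let $\En(g)\le1$, and decompose $g$ by Lemma \ref{lem:dec}. Now let $U_s$ be the differences formed from $u^\rho$, and $U_s'$ those formed from $u^{\sqrt\rho}$. Their mean squares are bounded, $[U_lU_s']=[U_lU_s]$, and
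\[
\nabla_sg=U_s'+\nabla_sv^{\sqrt\rho}.
\]
Put $W_s=\sum_l\zeta_s^lU_l$. Being bounded, the circulation $\zeta^l$ also annihilates the integrable pair $U_lv^{\sqrt\rho}$. Hence \eqref{prod} gives
\[
\Big|\sum_s\int W_s\nabla_sv^{\sqrt\rho}\Big|\lesssim\rho\,\|v^{\sqrt\rho}\|\lesssim\sqrt\rho .
\]
Apply \eqref{avg} to $\int W_sU_s'$ and to $\|W\|_*^2$. Then apply \eqref{dual} with $\vartheta=(U_3(t),U_4(t))$ and average over a period. We obtain
\[
1\ge\En(g)\ge2\sum_s\int W_s\nabla_sg-\|W\|_*^2\ge(1-\varepsilon)\sum_{j\in\Gamma_\rho}\alpha_j|u_j|^2-o(1)
\]
as $\rho\to0$, uniformly in $g$. Fix $\rho$ so that the last term is at most $\varepsilon$. Writing $g=(u^\rho,-u^\rho)+v^\rho$, we find
\[
|\theta_h(g)|\le\Big\{\frac{1+\varepsilon}{1-\varepsilon}\,\Sigma(h)\Big\}^{1/2}+O(\rho^{-1}h^{-1/2}).
\]
By \eqref{Sigma}, the second term is negligible. Thus $\limsup\Omega(h)/\Sigma(h)\le1$, and Lemma \ref{lem:main} holds in case (II). \qed

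\subsubsection{The limit law and its optimality}

From now on $h=h_n$ and $\Omega=\Omega(h_n)$. Lemma \ref{lem:main} and Taylor's formula give
\begin{equation}\label{scale}
r_n^2\,\Omega/n\to\sigma^2,\qquad h^k\asymp(\Omega/n)^{1/2},\qquad r_n\{\theta_h(m)-\eta(m)\}\to b .
\end{equation}
Let $\|g_n\|_k\le\lambda_0$ and $\En(g_n)\le1/n$. The functions $\nabla_sg_n$ are uniformly Lipschitz and tend to zero in $L^2$, so they tend to zero uniformly. By \eqref{lr}, the likelihood ratio of the sample has second moment at most $(1+1/n)^n$. Events whose $P$-probability tends to zero therefore have $P_{g_n}$-probability tending to zero.

\medskip\noindent\emph{The pilot sample.} Under $P$, with probability tending to one, every pilot cell contains at least a constant times $n/\log^2n$ observations. Condition on the cell of each observation. By Lemma \ref{lem:km} and $(R)$, the mean of $\widehat V$ differs from $V$ by $o(1)$, uniformly on the cells. Its variance is $O(\nu^3n^{-1}\log^2n)$. Chebyshev's inequality and a union bound over the $O(\log n)$ cells show that $\widehat V$ is uniformly consistent. The same holds for the histograms. Hence $\widehat\gamma_s\to\gamma_s$ uniformly in probability, under $P$ and under $P_{g_n}$. By \eqref{thomson},
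\begin{equation}\label{what}
\widehat\Omega/\Omega\to1\quad\text{and}\quad\|\widehat w\|_*^2/\Omega\to1\quad\text{in probability}.
\end{equation}

\medskip\noindent\emph{Asymptotic normality.} Work under $P_{g_n}$, and apply Lemma \ref{lem:lin} conditionally on the pilot sample. The remainder is negligible compared with $(\Omega/n)^{1/2}$. Condition also on the bin of each observation. On $E_n$, the leading term is a sum of independent centred variables. By \eqref{what}, they are bounded by a constant times
\[
\frac{\ell_n^{1/2}\|\widehat w\|}{n\ell_n}=o_P\big((\Omega/n)^{1/2}\big).
\]
Let $\overline w$ be obtained by averaging $\widehat w$ over each bin. Since $V_B-V\to0$ uniformly on the bins, the conditional variance is
\[
\sum_B\widehat w_B^2V_B/\nu_B=\{1+o(1)\}\,\|\overline w\|_*^2/n .
\]
Jensen's inequality and the continuity of the $\gamma_s$ give $\|\overline w\|_*\le\{1+o(1)\}\|\widehat w\|_*$. For the reverse inequality, insert the pair $g^h$ of \eqref{near} in \eqref{flow}:
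\[
1=\sum_s\int\widehat w_s\nabla_sg^h\le\|\overline w\|_*\,\En(g^h)^{1/2}+O(\ell_nh^{-k}\|\widehat w\|).
\]
By \eqref{scale} and \eqref{what}, the last term is $O_P(\ell_n\sqrt n)=o_P(1)$. As $\varepsilon$ is arbitrary in \eqref{near}, $\|\overline w\|_*^2/\Omega\to1$ in probability. Lindeberg's theorem now shows that $\widehat\eta^\star$ is regular with variance $\sigma^2$. Taking $g_n=0$ and using \eqref{scale} gives the stated limit law.

\medskip\noindent\emph{The lower bound on the variance.} Let $T_n$ be regular with variance $\sigma_T^2$, and put
\[
g_n=\mu\,g^h/\{n\En(g^h)\}^{1/2}.
\]
We have $\En(g^h)\ge1/\Omega$. By \eqref{near} and \eqref{scale}, $\|g_n\|_k\le\lambda$ for a small fixed $\mu\in(0,1]$ and all large $n$. Moreover,
\[
n\En(g_n)=\mu^2,\qquad\liminf r_n\theta_h(g_n)\ge\mu\sigma/\sqrt{1+\varepsilon}.
\]
The ratios \eqref{lr} tend to one uniformly. So the log-likelihood ratio of the sample converges under $P$ to $\mathcal N(-\mu^2/2,\mu^2)$. Let $\Phi$ be the standard normal distribution function. By the Neyman--Pearson lemma, a test of $P$ against $P_{g_n}$ with asymptotic level $1/2$ has asymptotic power at most $\Phi(\mu)$.

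By regularity, the test that rejects when $T_n>\theta_h(m)$ has asymptotic level $1/2$. Its asymptotic power is at least $\Phi\{\mu\sigma/(\sigma_T\sqrt{1+\varepsilon})\}$. Hence $\sigma_T\ge\sigma/\sqrt{1+\varepsilon}$ for every $\varepsilon>0$. This completes the proof of Theorem \ref{th:clt}. \qed

\begin{thebibliography}{99}
\bibitem{Akritas} M.~G. Akritas. The central limit theorem under censoring. \emph{Bernoulli} 6 (2000), 1109--1120.
\bibitem{BH} P. Barooah and J.~P. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. \emph{IEEE Trans. Inform. Theory} 55 (2009), 5661--5673.
\bibitem{BHT} A. Buja, T. Hastie and R. Tibshirani. Linear smoothers and additive models. \emph{Ann. Statist.} 17 (1989), 453--510.
\bibitem{Dani} S.~G. Dani. Divergent trajectories of flows on homogeneous spaces and Diophantine approximation. \emph{J. Reine Angew. Math.} 359 (1985), 55--89.
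\bibitem{DV} M. Debbarh and V. Viallon. Asymptotic normality for estimators of the additive regression components under random censorship. arXiv:math/0612507 (2006).
\bibitem{DP} D. De Canditiis and M. Pensky. Simultaneous wavelet deconvolution in periodic setting. \emph{Scand. J. Statist.} 33 (2006), 293--306.
\bibitem{EJ} B. Efron and I.~M. Johnstone. Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18 (1990), 38--62.
\bibitem{FHM} J. Fan, W. H\"ardle and E. Mammen. Direct estimation of low-dimensional components in additive models. \emph{Ann. Statist.} 26 (1998), 943--971.
\bibitem{FGL} B. Ferrere, F. Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212 (2026).
\bibitem{Gill} R.~D. Gill. \emph{Censoring and Stochastic Integrals}. Mathematisch Centrum, Amsterdam, 1980.
\bibitem{Holford} T.~R. Holford. Approaches to fitting age-period-cohort models with unequal intervals. \emph{Stat. Med.} 25 (2006), 977--993.
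\bibitem{JKO} V.~V. Jikov, S.~M. Kozlov and O.~A. Oleinik. \emph{Homogenization of Differential Operators and Integral Functionals}. Springer, 1994.
\bibitem{JW} K. Jochmans and M. Weidner. Fixed-effect regressions on network data. \emph{Econometrica} 87 (2019), 1543--1560.
\bibitem{JR} I.~M. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. \emph{Ann. Statist.} 32 (2004), 1781--1804.
\bibitem{LN} O. Linton and J.~P. Nielsen. A kernel method of estimating structured nonparametric regression based on marginal integration. \emph{Biometrika} 82 (1995), 93--100.
\bibitem{LP} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{MLN} E. Mammen, O. Linton and J.~P. Nielsen. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.} 27 (1999), 1443--1490.
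\bibitem{PS} M. Pensky and T. Sapatinas. Multichannel boxcar deconvolution with growing number of channels. arXiv:1102.2298 (2011).
\bibitem{Schmidt} W.~M. Schmidt. \emph{Diophantine Approximation}. Lecture Notes in Math. 785, Springer, 1980.
\bibitem{Stone} C.~J. Stone. Additive regression and other nonparametric models. \emph{Ann. Statist.} 13 (1985), 689--705.
\bibitem{Tjur} T. Tjur. Block designs and electrical networks. \emph{Ann. Statist.} 19 (1991), 1010--1027.
\bibitem{Wahl} M. Wahl. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088 (2014).
\end{thebibliography}

\end{document}
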